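# Inf-convolution of Semialgebraic Distortion Risk Measures: Lower Bounds Are Decidable, Upper Bounds Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inf-convolution formulas for the Value-at-Risk (VaR), the Expected Shortfall (ES) and the Range-Value-at-Risk (RVaR) each consist of a lower bound and a matching upper bound. We study both kinds of bound for distortion risk measures on bounded random variables. If all distortion functions have finitely many convex or concave pieces, a lower bound holds if and only if it holds for integer-valued shares of explicitly bounded size. Lower bounds are therefore decidable for semialgebraic distortion functions. The same argument yields an optimal allocation of every finitely valued risk, provided that the distortion functions are also left-continuous and the inf-convolution is finite. Upper bounds behave differently. Given a finite list of tail risk measures, each a rational mixture of at most four VaRs and two RVaRs, no algorithm decides whether their inf-convolution is dominated by a given finite mixture of VaRs and RVaRs.

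**Key-words**: Risk sharing, tail risk measures, quantile inequalities, non-convex optimization, undecidability

## 1 Introduction

Capital requirements for banks and insurers are computed with tail risk measures, and they can be lowered by dividing a loss among several entities. If the entities use $\rho_1,\dots,\rho_n$, the least total capital for a loss $X$ is the inf-convolution

$$\mathop{\square}_{i=1}^n\rho_i(X)=\inf\Big\{\sum_{i=1}^n\rho_i(X_i): X_1+\dots+X_n=X\Big\}.\tag{1}$$

The basic non-convex example is the formula of Embrechts et al. (2018),

$$\mathop{\square}_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta_i}=\mathrm{RVaR}_{\alpha,\beta},\qquad \alpha=\sum_{i=1}^n\alpha_i,\quad\beta=\max_{i}\beta_i,\quad\alpha+\beta<1.\tag{2}$$

Its lower bound "$\geqslant$" is a quantile inequality, which limits what any division of the loss can save. Its upper bound "$\leqslant$" says that this saving is available for every loss.

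Liu et al. (2022) extended (2) to left and right VaRs, and to a VaR paired with an arbitrary monetary tail risk measure. They observed that neither explicit formulas nor existence results are available for generic tail risk measures. Further special cases appear in Weber (2018), Wang and Wei (2020), Xia et al. (2023) and Liu et al. (2025), and the lower bound in (2) underlies the aggregation bounds of Blanchet et al. (2025). We ask whether there is a general method behind such results, at least for distortion risk measures.

1. When is the inf-convolution finite, and when does an optimal allocation exist?
2. Is there a general test for a proposed lower bound $\square_{i=1}^n\rho_i\geqslant\rho_0$?
3. Is there a general test for a proposed upper bound $\square_{i=1}^n\rho_i\leqslant\rho_0$?

Theorems 1–3 address these questions for bounded losses. In Theorems 1 and 2, each distortion function has at most $K$ convex or concave pieces, and jumps are allowed. Finiteness and lower bounds then need only be checked on integer-valued shares bounded by an explicit function of $n$ and $K$. Both are decidable for semialgebraic distortion functions. An optimal allocation exists when the distortion functions are left-continuous, the inf-convolution is finite and $X$ takes finitely many values.

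The answer to the third question is negative (Theorem 3). From any two-counter machine we construct a number $n$ and tail risk measures $\rho_0,\dots,\rho_n$, all finite mixtures of VaRs and RVaRs, such that

$$\mathop{\square}_{i=1}^n\rho_i\leqslant\rho_0\quad\Longleftrightarrow\quad\text{the machine never halts}.$$

For single RVaRs, (2) settles such a comparison through a sum and a maximum of parameters. Once mixtures are admitted, no computable rule on the parameters can settle it.

The closest earlier results concern two agents. Ghossoub et al. (2025, Theorem 2) showed that the inf-convolution for arbitrary distortion functions $h_1,h_2$ is finite if and only if $h_1(t)+h_2(1-t)\geqslant1$ for all $t$. This is a test on indicator variables, and Proposition 1 shows that such tests fail for many agents. Ghossoub et al. (2026) showed that three payment levels suffice for nonnegative shares of a Bernoulli loss, under continuity and strict monotonicity.

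Our proof of Theorem 1 combines support reduction, as in moment problems (Winkler (1988)), with a perturbation of the payments. Its treatment of convex pieces follows the idea of counter-monotonic improvement in Lauzier et al. (2024). Related finite rearrangement problems are NP-hard (Haus (2015)), and Theorem 3 is similar in spirit to the undecidability of inequalities between graph densities (Hatami and Norine (2011)). We know of no earlier undecidability result for risk sharing.

Section 2 fixes notation, Sections 3–5 treat the three questions, and Section 6 concludes. Appendix A states the published results that we use. Appendix B proves the proposition, the lemma and the corollaries.

## 2 Preliminaries

### 2.1 Notation

Let $L^\infty$ be the set of bounded random variables on an atomless probability space $(\Omega,\mathcal F,\mathbb P)$. Positive values are losses, relations between random variables hold almost surely, and "increasing" is meant in the weak sense. For $\alpha\in[0,1)$ and $0<\beta\leqslant1-\alpha$, put

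$$\mathrm{VaR}_\alpha(X)=\inf\{x:\mathbb P(X>x)\leqslant\alpha\},\qquad\mathrm{RVaR}_{\alpha,\beta}(X)=\frac1\beta\int_\alpha^{\alpha+\beta}\mathrm{VaR}_u(X)\,\mathrm du,$$

and $\mathrm{ES}_\beta=\mathrm{RVaR}_{0,\beta}$. Thus VaR is the left quantile and $\mathrm{VaR}_0$ is the essential supremum. The function $u\mapsto\mathrm{VaR}_u(X)$ is decreasing and right-continuous, and $X=\mathrm{VaR}_U(X)$ for some $U$ uniform on $(0,1)$.

### 2.2 Distortion and tail risk measures

A *distortion function* is an increasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. It defines

$$\rho_h(X)=\int_{\mathbb R}\big(h(\mathbb P(X>x))-\mathbb 1_{\{x<0\}}\big)\,\mathrm dx.$$

This functional is monotone, translation-invariant, positively homogeneous and 1-Lipschitz in the sup-norm. Suppose that $X$ equals $a_1\geqslant\dots\geqslant a_r$ on the events $E_1,\dots,E_r$ of a partition. With $s_0=0$ and $s_j=\mathbb P(E_1\cup\dots\cup E_j)$,

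$$\rho_h(X)=\sum_{j=1}^ra_j\big(h(s_j)-h(s_{j-1})\big)=a_r+\sum_{j=1}^{r-1}(a_j-a_{j+1})h(s_j).\tag{3}$$

Ties and null events are allowed in (3).

We write $h\in\mathcal H_K$ if removing at most $K-1$ points from $(0,1)$ leaves open intervals, called *pieces*, on each of which $h$ is convex or concave. We label affine pieces as convex. Examples include finite mixtures of VaRs and RVaRs, and S-shaped and inverse S-shaped distortion functions. We call $h$ *semialgebraic* if its graph is given by a Boolean combination of finitely many polynomial inequalities with rational coefficients.

Following Liu and Wang (2021), $\rho$ is an *$\varepsilon$-tail risk measure* if $\rho(X)$ depends only on $\mathrm{VaR}_u(X)$ for $u<\varepsilon$.

### 2.3 Risk sharing and inf-convolution

Let $n\geqslant2$. An *allocation* of $X$ is a tuple $(X_1,\dots,X_n)\in(L^\infty)^n$ with sum $X$. Its *cost* is $\sum_i\rho_i(X_i)$, and it is *optimal* if it attains (1). For distortion risk measures, the inf-convolution is monotone and translation-invariant. By homogeneity, its value at $0$ is $0$ or $-\infty$. Hence it is finite everywhere if no allocation of $0$ has negative cost, and it is identically $-\infty$ otherwise.

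## 3 Finiteness and optimal allocations

For a positive integer $N$, put $M(n,K,N)=(2n)^{3nK+N}$.

**Theorem 1.** *Suppose that $h_1,\dots,h_n\in\mathcal H_K$.*

*(i) $\square_{i=1}^n\rho_{h_i}$ is finite if and only if every integer-valued allocation of $0$ with $|X_i|\leqslant M(n,K,1)$ for all $i$ has nonnegative cost.*

*(ii) Suppose that $\square_{i=1}^n\rho_{h_i}$ is finite and that $X$ takes the $N$ values $x_1,\dots,x_N$. The infimum in (1) is unchanged if all shares are required to take values in the finite set*

$$\Big\{\frac{k_1x_1+\dots+k_Nx_N}{k_0}:\ k_0,\dots,k_N\in\mathbb Z,\ k_0\neq0,\ \max_l|k_l|\leqslant M(n,K,N)\Big\}.\tag{4}$$

*(iii) In the setting of (ii), if $h_1,\dots,h_n$ are left-continuous, then $X$ has an optimal allocation with values in (4).*

*Proof.* Let $X$ take $N$ values. Every allocation of $X$ is a uniform limit of finitely valued ones, so fix a finitely valued allocation, with cost $C$. Since the space is atomless, every finitely supported law on $\mathbb R^n$ whose coordinate sum has the law of $X$ is the law of an allocation. We call its support points *cells*.

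Among the finitely valued allocations with cost at most $C$, choose one that minimizes the number of cells plus $r_1+\dots+r_n$, where $r_i$ is the number of values of $X_i$. Denote these values by $a_{i1}>\dots>a_{ir_i}$. Put $s_{ij}=\mathbb P(X_i\geqslant a_{ij})$ and $s_{i0}=0$. The numbers $s_{ij}$ with $1\leqslant j<r_i$ are the *levels* of agent $i$.

*Step 1: moving the payments.* Let $V$ be the space of tuples $v=(v_0,\dots,v_n)$ of real functions on the value sets of $X,X_1,\dots,X_n$ such that

$$v_0(X)+v_1(X_1)+\dots+v_n(X_n)=0.$$

Let $V_0=\{v\in V:v_0=0\}$. The tuples of constants form a subspace of dimension $n$ in $V$, and of dimension $n-1$ in $V_0$.

For $v\in V_0$, the shares $X_i+\tau v_i(X_i)$ form an allocation. By (3), as long as each agent's values stay weakly ordered, the cost changes by $\tau\ell(v)$ for a linear form $\ell$.

If $\dim V_0>n$, some $v\in V_0$ with $\ell(v)=0$ has a nonconstant component. Take $\tau$ of least absolute value at which two values of some agent meet. The cost is unchanged, some $r_i$ decreases, and no cell is added. This contradicts minimality. Hence $\dim V_0\leqslant n$, and so $\dim V\leqslant n+N$.

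*Step 2: moving the probabilities.* Call a level *inner* if the same agent has a smaller and a larger level in the same piece. Let $J$ be the set of $(i,j)$ for which $s_{ij}$ is an inner level in a concave piece. We claim that $|J|\leqslant N$.

Consider the following linear conditions on $\sigma\in\mathbb R^J$:

$$\sum_{(i,j)\in J}\sigma_{ij}\big(v_i(a_{ij})-v_i(a_{i,j+1})\big)=0,\qquad v\in V.\tag{5}$$

Tuples of constants impose no condition, so (5) has rank at most $N$. If $|J|>N$, take a solution $\sigma\neq0$ and extend it by zero outside $J$.

The linear map that sends a signed measure on the cells to its marginals for $X,X_1,\dots,X_n$ has range $V^\perp$. By (5), there is a signed measure $d$ whose $X$-marginal is zero and whose $X_i$-marginal gives mass $\sigma_{ij}-\sigma_{i,j-1}$ to $a_{ij}$. It is nonzero and has total mass zero.

Let $p$ be the law of the allocation. The set of $\tau$ with $p+\tau d\geqslant0$ is a compact interval around $0$. Each such $\tau$ gives an allocation of $X$ with cumulative probabilities $s_{ij}+\tau\sigma_{ij}$. These remain ordered in $j$, so every moving level stays between two fixed levels of its piece. By the second expression in (3), the cost is concave in $\tau$. One endpoint therefore has cost at most $C$, fewer cells and no new values. This contradiction proves the claim.

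*Step 3: the convex pieces.* Call $a_{ij}$ *loose* if $s_{i,j-1}$ and $s_{ij}$ lie in the same convex piece, and an *anchor* otherwise. The largest and smallest values of each agent are anchors. If $a_{ij}$ is an anchor and $j<r_i$, then either $s_{ij}$ is not inner or $(i,j)\in J$. Each agent has at most $3K-1$ levels that are not inner. Hence there are at most

$$A:=3nK+N$$

anchors in total.

Keep the partition of $\Omega$ into cells fixed. Introduce one variable for each anchor, and one for each pair of a cell and an agent whose value on that cell is loose. Define a polyhedron $Q$ by the following conditions:

- the anchors of each agent keep their weak order;
- each loose variable lies between the two consecutive anchors that enclosed it;
- the shares add up to $X$ on each cell;
- the smallest anchor of each agent $i\geqslant2$ is $0$.

Points of $Q$ are allocations, and $Q$ contains no line. After constant transfers, our allocation belongs to $Q$.

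The cost is concave on $Q$. Indeed, by (3), each anchor enters linearly. The loose values between two consecutive anchors occupy an interval $[s,s']$ of levels inside one convex piece. Their contribution is the distortion integral of their conditional law for the convex function $u\mapsto h_i(s+u(s'-s))-h_i(s)$. It is concave by Fact 1 in Appendix A.

In case (ii), the cost is bounded below on $Q$. By Fact 2, some vertex has cost at most $C$.

For (i), necessity is clear, so suppose that $X=0$, $N=1$ and $C<0$. The shares are not all constant. Rescale them so that

$$\sum_{i=1}^n(\text{largest anchor of }i-\text{smallest anchor of }i)=1,\tag{6}$$

and add (6) to the definition of $Q$. Now $Q$ is bounded, and some vertex has negative cost.

*Step 4: the vertices.* At a vertex, each cell has at most one loose variable strictly between its anchors, since two such variables could be moved in opposite directions. Replace every other loose variable by an enclosing anchor that it equals. Consider the linear system for the anchors consisting of the normalizing equations, the tight order constraints, and the equations of those cells with no remaining loose variable.

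This system determines the anchors. Otherwise we could move them slightly in two opposite directions, with the remaining loose variables keeping the cell sums fixed, and the point would not be a vertex.

Each row of the system has at most $2n$ nonzero entries, all equal to $\pm1$. By Hadamard's inequality, all minors are at most $(2n)^{A/2}$ in absolute value. In case (ii), the right-hand sides belong to $\{0,x_1,\dots,x_N\}$. Cramer's rule expresses all anchors in the form (4), with a common denominator and with coefficients bounded by $A(2n)^{A/2}$. Each remaining loose variable is some $x_l$ minus $n-1$ anchors. Since $nA(2n)^{A/2}\leqslant(2n)^A$, statement (ii) follows.

In case (i), the only nonzero right-hand side is that of (6). Multiplying by the absolute value of the common denominator gives an integer-valued allocation of $0$ with negative cost, bounded by $(2n)^A$.

Finally, the laws of allocations of $X$ with values in (4) form a compact polytope. An increasing left-continuous function is lower semicontinuous. By (3), the cost is lower semicontinuous on this polytope, which proves (iii). $\square$

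*Remark 1.* Left-continuity cannot be dropped from (iii). Example 1 of Liu et al. (2022) gives a Bernoulli loss with no optimal allocation for a right VaR and an ES.

The bound in Theorem 1 (i) must grow exponentially with the number of agents.

**Proposition 1.** *For $k\geqslant3$ and $n=2k+1$, there are continuous piecewise linear $h_1,\dots,h_n\in\mathcal H_5$ such that $\square_{i=1}^n\rho_{h_i}=-\infty$, although every integer-valued allocation of $0$ with all $|X_i|\leqslant2^{k-3}$ has nonnegative cost.*

## 4 Lower bounds for the inf-convolution

A lower bound is a finiteness statement for one more agent.

**Theorem 2.** *(i) For $h_0,\dots,h_n\in\mathcal H_K$, we have $\square_{i=1}^n\rho_{h_i}\geqslant\rho_{h_0}$ on $L^\infty$ if and only if*

$$\rho_{h_0}(X_1+\dots+X_n)\leqslant\rho_{h_1}(X_1)+\dots+\rho_{h_n}(X_n)\tag{7}$$

*for all integer-valued $X_1,\dots,X_n$ bounded in absolute value by $M(n+1,K,1)$.*

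*(ii) There is an algorithm which, given $n$ and semialgebraic distortion functions $h_0,\dots,h_n$, decides whether $\square_{i=1}^n\rho_{h_i}\geqslant\rho_{h_0}$ on $L^\infty$.*

*Proof.* (i) The function $h_{n+1}(t)=1-h_0(1-t)$ belongs to $\mathcal H_K$ and satisfies $\rho_{h_{n+1}}(-X)=-\rho_{h_0}(X)$. Thus (7) says that the allocation $(X_1,\dots,X_n,-\sum_iX_i)$ of $0$ has nonnegative cost. Apply Theorem 1 (i).

(ii) For each $K$, the assertion $h_0,\dots,h_n\in\mathcal H_K$ is a first-order sentence about the real field. By Fact 3, it can be decided, and it is true for some $K$. Find such a $K$. By (3), the test in (i) is then a first-order sentence about finitely many probabilities, and Fact 3 applies again. $\square$

Write $\boxplus_{i=1}^n\rho_i$ for the infimum in (1) over comonotonic allocations, that is, over shares that are increasing functions of $X$.

**Corollary 1.** *For semialgebraic distortion functions $h_1,\dots,h_n$, it is decidable whether $\square_{i=1}^n\rho_{h_i}$ is finite, and whether it equals $\boxplus_{i=1}^n\rho_{h_i}$ on $L^\infty$.*

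## 5 Upper bounds for the inf-convolution

### 5.1 Partly discretized Expected Shortfall

Fix a rational $\varepsilon\in(0,1)$. A *template* $T$ consists of rationals $0=t_0<\dots<t_r<\varepsilon$, with each *slot* $[t_{j-1},t_j)$ marked *flat* or *free*. The *mass* of a slot is its length. Define $\lfloor u\rfloor_T$ to be $t_{j-1}$ on a flat slot $[t_{j-1},t_j)$, to be $u$ on a free slot, and to be $t_r$ for $u\geqslant t_r$. Put

$$\rho_T(X)=\frac1\varepsilon\int_0^\varepsilon\mathrm{VaR}_{\lfloor u\rfloor_T}(X)\,\mathrm du.$$

This is $\mathrm{ES}_\varepsilon$ with part of its integral replaced by an upper Riemann sum, so $\rho_T\geqslant\mathrm{ES}_\varepsilon$. It is a rational mixture of one VaR for each flat slot, one RVaR for each free slot, and $\mathrm{VaR}_{t_r}$. In particular, it is an $\varepsilon$-tail risk measure with a semialgebraic distortion function.

We say that $Y\geqslant0$ *fits* $T$ if $u\mapsto\mathrm{VaR}_u(Y)$ is constant on each flat slot and vanishes on $[t_r,1)$. Equivalently, there are disjoint events, one for each slot and with its mass as probability, such that $Y$ is constant on the flat ones, decreases weakly from each event to the next, and vanishes elsewhere. On such an event we say that $Y$ *occupies* the slot. Fitting $T$ is preserved under convergence in distribution.

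If $Y$ fits $T$, then $\rho_T(Y)=\mathrm{ES}_\varepsilon(Y)=\mathbb E[Y]/\varepsilon$. For any $X=\mathrm{VaR}_U(X)$, put $b=\mathrm{VaR}_{t_r}(X)$ and $Y=\mathrm{VaR}_{\lfloor U\rfloor_T}(X)-b$. Then

$$Y\text{ fits }T,\qquad X\leqslant b+Y,\qquad\rho_T(X)=b+\mathbb E[Y]/\varepsilon.\tag{8}$$

### 5.2 Undecidability

Two-counter machines are defined in Appendix A.

**Theorem 3.** *Fix a rational $\varepsilon\in(0,1)$. From a two-counter machine one can compute $n$ and templates $T_0,\dots,T_n$, where each of $T_1,\dots,T_n$ has at most three flat and two free slots, such that the following are equivalent.*

*(i) The machine never halts.*

*(ii) $\square_{i=1}^n\rho_{T_i}(X)\leqslant\rho_{T_0}(X)$ for all $X\in L^\infty$.*

*(iii) $\square_{i=1}^n\rho_{T_i}(X)=\mathrm{ES}_\varepsilon(X)$ for all $X$ that fit $T_0$.*

*Consequently, no algorithm decides (ii) or (iii) from $n$ and $T_0,\dots,T_n$.*

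The flat slots will force a system of linear inequalities on the allocation, and the free slots will let this system inspect the quantile function of $X$. A suitable allocation can then be found unless that quantile function encodes a halting computation.

*Proof.* A *profile* of width $w\geqslant0$ is an increasing function $f:(0,1)\to[0,w]$. It is *regular* if $w>0$ and $f$ extends to a homeomorphism from $[0,1]$ onto $[0,w]$. Consider a pair $(f,g)$ of profiles with widths $w,w'$. A *cut* of this pair is a point $(\xi,\eta)\in\mathbb R^2$ such that, for some $t\in[0,1]$,

$$f\leqslant\xi\text{ on }(0,t),\quad f\geqslant\xi\text{ on }(t,1),\quad g\leqslant\eta\text{ on }(0,1-t),\quad g\geqslant\eta\text{ on }(1-t,1).\tag{9}$$

The cut is *proper* if it lies in $[0,w]\times[0,w']$. For every $v\geqslant0$, the points $(w+v,0)$ and $(0,w'+v)$ are cuts, with $t=1$ and $t=0$ respectively.

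The machine enters only through the following lemma, proved in Appendix B.

**Lemma 1.** *From a two-counter machine one can compute integers $L,R$ and functions $v_1,\dots,v_R$ of $(w_k,w_k',\xi_k,\eta_k)_{k\leqslant L}$, each the maximum of $0$ and finitely many rational linear forms, with the following properties. Here $(\xi_k,\eta_k)$ denotes a proper cut of a pair of profiles with widths $w_k,w_k'$.*

*(a) We always have $v_r\leqslant\frac12\sum_{k\leqslant L}(w_k+w_k')$.*

*(b) If the machine never halts, then any $L$ pairs of profiles have proper cuts at which some $v_r$ vanishes.*

*(c) If the machine halts, then there are $L$ pairs of regular profiles, of arbitrarily small total width, for which $\min_rv_r$ is bounded away from $0$ over all proper cuts.*

*Step 1: the total risk.* Put $m=L+R$, $\delta=5^{-2m}/10$ and $\kappa=\delta/100$. The template $T_0$ has one flat slot, followed by $2m$ blocks of the form (flat, free, flat). We call its free slots *windows*. All masses are chosen in Step 4.

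If $X$ fits $T_0$, write its flat values in increasing order as

$$0\leqslant c_1\leqslant c_1+w_1\leqslant c_1'\leqslant c_1'+w_1'\leqslant c_2\leqslant\dots\leqslant c_m'+w_m'\leqslant c_*.$$

Window $k$ has values in $[c_k,c_k+w_k]$, and window $k'$ has values in $[c_k',c_k'+w_k']$. The conditional quantile functions of $X-c_k$ and $X-c_k'$ on these windows form the $k$th pair of profiles. Any ordered flat values and any profiles of the corresponding widths can occur. Put

$$W=\sum_{k=1}^m(w_k+w_k'),\qquad\Delta=2W+\kappa c_1,\qquad v_0=\max\{\kappa c_1-W,0\}.$$

*Step 2: the primary agents.* For each $k\leqslant m$ we introduce three agents. The *carrier* has template (flat, free, flat, free, flat), with flat values $s_k^+\geqslant s_k\geqslant s_k^-$. The two *shifters* have one flat slot each, with values $y_k$ and $y_k'$.

For each of the $4m$ flat values of $X$ other than $c_*$, we also introduce a *reader*, with one flat slot. We record the equation stating that the reader's value equals that value of $X$.

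The flat values of all these agents are the *primary values* $\theta_1,\dots,\theta_{9m}$. Put

$$\xi_k=y_k+s_k-c_k,\qquad\eta_k=y_k'+s_k-c_k'.$$

We want to impose the conditions

$$|s_k^\pm-c_k/2|\leqslant\Delta,\quad|y_k-c_k/2|\leqslant\Delta,\quad|y_k'-(c_k'-c_k/2)|\leqslant\Delta\qquad(k\leqslant m),\tag{10}$$

$$0\leqslant\xi_k\leqslant w_k,\quad0\leqslant\eta_k\leqslant w_k'\qquad(k\leqslant L),\tag{11}$$

$$v_r\leqslant\xi_{L+r}\quad(1\leqslant r\leqslant R),\qquad v_0\leqslant\sum_{r=1}^R\eta_{L+r}.\tag{12}$$

With the readers' values in place of those of $X$, these form a finite system of homogeneous rational linear inequalities in the primary values. Put $\theta_0=0$. After clearing denominators, repeating indices and padding with $\theta_0$, each inequality reads

$$\theta_{i_1}+\dots+\theta_{i_P}\geqslant\theta_{j_1}+\dots+\theta_{j_P},\tag{13}$$

with the same $P\geqslant1$ throughout.

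*Step 3: the auxiliary agents.* For each $j\in\{0,\dots,9m\}$, add $2P+1$ *dividers*, each with one flat slot. For every choice of $2P$ of them, record the equation stating that their values and $\theta_j$ add up to $c_*$. These equations hold if and only if each of the dividers has the value

$$z_j=\frac{c_*-\theta_j}{2P}.$$

For each inequality (13), add a *comparator* with two flat slots and values $\alpha\geqslant\alpha'$. Using distinct dividers for repeated indices, record the equations

$$\alpha+z_{i_1}+\dots+z_{i_P}=c_*,\qquad\alpha'+z_{j_1}+\dots+z_{j_P}=c_*.$$

They give $\alpha=c_*/2+(\theta_{i_1}+\dots+\theta_{i_P})/(2P)$, and similarly for $\alpha'$. Thus $\alpha\geqslant\alpha'$ is exactly (13).

This completes the list of agents. We have obtained the following two facts.

- If flat values are ordered within each template and satisfy all recorded equations, then (10)–(12) hold.
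- If the primary values lie in $[0,c_*]$, the readers are correct, and (10)–(12) hold, then the auxiliary agents have nonnegative ordered values that satisfy all recorded equations.

*Step 4: the masses.* A *pattern* is a 0–1 vector indexed by all flat slots of $T_0,\dots,T_n$, with at most one $1$ in each template. Let $a$ be the vector of flat values, with those of $X$ taken with a minus sign. Each recorded equation $e$ has the form $\langle\chi_e,a\rangle=0$ for a pattern $\chi_e$ that contains exactly one slot of $T_0$. Every flat slot occurs in some $\chi_e$.

Call a subspace *deficient* if it is spanned by patterns and does not contain every $\chi_e$. There are finitely many deficient subspaces. For each of them, the vectors $(p_e)$ for which it contains $\sum_ep_e\chi_e$ form a proper subspace. We can therefore compute positive rationals $p_e$ and $\beta$ such that

$$\mu:=\sum_ep_e\chi_e\ \text{ has sup-norm distance greater than }4m\beta\text{ from every deficient subspace}.\tag{14}$$

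Give each free slot the mass $\beta$. Give each flat slot the corresponding coordinate of $\mu$, increased by $\beta$ if the slot belongs to a shifter. Finally, scale $(p_e)$ and $\beta$ by a common rational factor so that the masses of all templates together add up to less than $\varepsilon$. This preserves (14).

*Step 5: (ii) and (iii) are equivalent.* Since $\rho_{T_i}\geqslant\mathrm{ES}_\varepsilon$ and ES is subadditive, $\square_i\rho_{T_i}\geqslant\mathrm{ES}_\varepsilon$. Hence (ii) implies (iii). The converse follows from (8) for $T_0$, by monotonicity and translation invariance.

*Step 6: (i) implies (iii).* Let $X$ fit $T_0$. It suffices to write $X=\sum_iY_i$ with $Y_i$ fitting $T_i$, because the cost is then $\mathbb E[X]/\varepsilon$. Give the readers their correct values. We choose the other primary values according to two cases.

Suppose first that $v_0=0$. Use the cuts $(\xi_k,\eta_k)=(w_k,0)$ for $k\leqslant L$, and $(w_k+v_r,0)$ for $k=L+r$, all with $t=1$. Set

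$$y_k=s_k^-=c_k/2,\quad s_k=c_k/2+\xi_k,\quad s_k^+=s_k+w_k',\quad y_k'=c_k'-s_k.$$

Lemma 1 (a) gives $v_r\leqslant c_{L+r}/2$. Hence $s_k\leqslant c_k+w_k\leqslant c_k'$, and all primary values lie in $[0,c_*]$. Condition (10) holds because $\xi_k+w_k'\leqslant3W/2$. Conditions (11) and (12) are immediate.

Suppose next that $v_0>0$, so that $\Delta<3\kappa c_1\leqslant c_1/2$. By Lemma 1 (b), the first $L$ pairs have proper cuts with $v_{r^*}=0$ for some $r^*\geqslant1$. For $k=L+r^*$ use the cut $(0,w_k'+v_0)$. For the other $k=L+r$ use $(w_k+v_r,0)$. Then (11) and (12) hold, and all $\xi_k,\eta_k$ lie in $[0,\Delta]$. Set

$$s_k=c_k/2,\quad s_k^\pm=s_k\pm\Delta,\quad y_k=c_k/2+\xi_k,\quad y_k'=c_k'-c_k/2+\eta_k.$$

These values satisfy (10) and lie in $[0,c_*]$.

In both cases, Step 3 supplies the auxiliary values. Split the event on which $X$ occupies a given flat slot into parts of probabilities $p_e$, one for each recorded equation containing that slot. On part $e$, the agents appearing in $e$ pay their values in that equation, and all others pay $0$.

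On window $k$, the first shifter pays $y_k$ and carrier $k$ pays

$$X-y_k=s_k+(X-c_k)-\xi_k.$$

On window $k'$, the second shifter pays $y_k'$ and carrier $k$ pays $s_k+(X-c_k')-\eta_k$. All remaining payments are $0$.

Let $t$ be the parameter of the $k$th cut. By (9) and the choice of $s_k^\pm$, the carrier's payment lies in $[s_k^-,s_k]$ on the lowest fraction $t$ of window $k$ and on the lowest fraction $1-t$ of window $k'$. It lies in $[s_k,s_k^+]$ on the rest of the two windows. Each of these two events has probability $\beta$. Thus every share fits its template, and the shares add up to $X$.

*Step 7: a counterexample when the machine halts.* Define $X$ fitting $T_0$ by

$$c_k=1+5^{2k-1}\delta,\qquad c_k'=1+5^{2k}\delta,\qquad c_*=2P+2,$$

with the following profiles. The first $L$ pairs come from Lemma 1 (c), with total width at most $\kappa/4$ and with $\min_{r\geqslant1}v_r\geqslant\gamma>0$ on proper cuts. All other profiles are $t\mapsto\omega t$, of width $\omega$, where $0<\omega<\gamma$ and $\omega$ is so small that $W\leqslant\kappa/2$. Then $v_0>0$ and $\Delta\leqslant3\kappa$.

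Suppose that (iii) holds for this $X$. We first obtain an exact decomposition. Applying (8) to the shares of any allocation gives a number $b$ and variables $Y_i$ fitting $T_i$, such that $X\leqslant b+\sum_iY_i$ and the cost is $b+\sum_i\mathbb E[Y_i]/\varepsilon$. All $Y_i$ vanish simultaneously with positive probability, so $b\geqslant0$. The cost exceeds $\mathrm{ES}_\varepsilon(X)$ by

$$b\Big(1-\frac{\mathbb P(X>0)}\varepsilon\Big)+\frac1\varepsilon\,\mathbb E\Big[\sum_iY_i-X+b\mathbb 1_{\{X>0\}}\Big].$$

The coefficient of $b$ in the first term is positive, and the variable inside the expectation is nonnegative. Along a minimizing sequence, therefore, $b\to0$ and $\sum_iY_i\to X$ in $L^1$. The joint laws of $(X,Y_1,\dots,Y_n)$ are tight. Passing to a limit law and to a copy of $X$, we may assume that

$$X=Y_1+\dots+Y_n,\qquad Y_i\text{ fits }T_i.$$

Let $B$ be the event that $X$ or some $Y_i$ occupies a free slot. Then $\mathbb P(B)\leqslant4m\beta$. Let $\chi$ be the random pattern of occupied flat slots. Outside $B$ we have $\langle\chi,a\rangle=0$. Moreover, $\mathbb E[\chi\mathbb 1_{B^c}]$ is within $4m\beta$ of $\mu$ in the sup-norm. By (14), the span of the patterns that occur with positive probability outside $B$ contains every $\chi_e$. Hence all recorded equations hold, and so do (10)–(12).

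It follows that every slot of a carrier or shifter has its values in $[0.49,0.61]$. All flat values of readers, dividers and comparators are at least $1$.

The law of $X$ on its windows is atomless, so almost surely some carrier occupies a free slot there. The windows have total mass $2m\beta$, as do the free slots of the carriers. Consequently, exactly one carrier occupies a free slot on the windows, and none does elsewhere.

Consider a state in which carrier $k$ occupies a free slot. The window occupied by $X$ has lower endpoint $1+5^j\delta$ for some $j\leqslant2m$, and $X\in[1,1.11]$. Exactly one other agent therefore makes a nonzero payment, and it is a carrier or a shifter. By (10), this payment is within $\Delta$ of a number $x$ of the form $c_l/2$ or $c_l'-c_l/2$. Thus

$$|c_k/2+x-1-5^j\delta|\leqslant2\Delta+W<\delta/2.$$

The left side is an integer multiple of $\delta/2$, so it vanishes. The two forms of $x$ give, respectively,

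$$5^{2k-1}+5^{2l-1}=2\cdot5^j\qquad\text{or}\qquad5^{2k-1}+2\cdot5^{2l}=5^{2l-1}+2\cdot5^j.$$

Comparing base-5 digits shows that $l=k$, with $j=2k-1$ in the first case and $j=2k$ in the second. So the free slots of carrier $k$ fill exactly the windows $k$ and $k'$, and on these windows the other payment is $y_k$ and $y_k'$ respectively.

The lower free slot of carrier $k$ has mass $\beta$. If it fills a fraction $t$ of window $k$, it fills a fraction $1-t$ of window $k'$. The carrier pays at most $s_k$ in this slot and at least $s_k$ in the upper one. This gives (9), so $(\xi_k,\eta_k)$ is a cut for every $k$.

By (11), the first $L$ cuts are proper. By (12), $\xi_{L+r}\geqslant v_r\geqslant\gamma>\omega$ for each $r\geqslant1$. In (9) this forces $t=1$, and hence $\eta_{L+r}\leqslant0$. The last inequality of (12) now gives $v_0\leqslant0$, a contradiction. Thus (iii) implies (i).

Undecidability follows from Fact 4. $\square$

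Both sides of (ii) are continuous in the sup-norm, so a false upper bound always fails at some finitely valued $X$. In contrast with Theorem 2, the size of this counterexample cannot be bounded effectively.

**Corollary 2.** *There is no computable function $N(T_0,\dots,T_n)$ such that the inequality $\square_{i=1}^n\rho_{T_i}\leqslant\rho_{T_0}$, whenever false, fails at some $X$ with at most $N(T_0,\dots,T_n)$ values.*

*Remark 2.* Apply Theorem 3 to a machine that searches for a contradiction in ZFC. If ZFC is consistent, Gödel's second incompleteness theorem shows that the resulting inequality between tail risk measures is true but cannot be proved in ZFC.

## 6 Concluding remarks

The two halves of (2) generalize in different ways. For distortion functions with finitely many convex or concave pieces, the lower bound is always a finite-dimensional statement. The upper bound can express the halting problem even for mixtures of VaRs and RVaRs. This gives a precise form to the remark of Liu et al. (2022) that general analytical results should not be expected.

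Several questions are not settled here. The test in Theorem 2 is finite but very large. Theorem 1 (iii) does not cover risks with infinitely many values. In Theorem 3, both the number of agents and the number of slots of $T_0$ grow with the machine, and we do not know whether upper bounds are decidable for two agents. Finally, the undecidable identity in Theorem 3 (iii) concerns risks with prescribed flat parts. Whether the identity $\square_{i=1}^n\rho_{h_i}=\rho_{h_0}$ on all of $L^\infty$ is decidable remains open.

## A Some background results

**Fact 1** (Wang et al. (2020)). The functional $\rho_h$ is convex if $h$ is concave. Passing to $1-h(1-t)$ shows that $\rho_h$ is concave if $h$ is convex. Nonnegative multiples of these functionals have the same properties.

**Fact 2** (Rockafellar (1970), Corollary 32.3.4). A finite concave function that is bounded below on a nonempty polyhedron containing no line attains its minimum at a vertex.

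**Fact 3** (Tarski (1951); van den Dries (1998)). The truth of first-order sentences about the ordered field of real numbers is decidable. A semialgebraic function of one variable is twice continuously differentiable outside a finite set, and its second derivative changes sign finitely often.

A *two-counter machine* has finitely many states, an initial state $q_0$, and two nonnegative integer counters that start at $0$. At each step it reads its state $q$ and the vector $\sigma\in\{0,1\}^2$ indicating which counters are positive. Depending on $(q,\sigma)$, it either halts, or moves to a state $q'$ and adds $(e_1,e_2)\in\mathbb Z^2$ to the counters, where $|e_1|+|e_2|\leqslant1$. A zero counter is never decreased.

**Fact 4** (Minsky (1967), Chapter 14). No algorithm decides whether a given two-counter machine halts.

## B Proofs of the proposition, lemma and corollaries

*Proof of Proposition 1.* Let $a_{2j-1}=a_{2j}=2^{-j}$ for $j\leqslant k$, and let $a_n=2^{-k}$. Let $\mathcal E$ consist of the sets $e\subseteq\{1,\dots,n\}$ with $\sum_{i\in e}a_i=1$.

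If $\sum_{i\in e}b_i=c$ for all $e\in\mathcal E$, then $b=ca$. Indeed, the sets consisting of $n$ and one index from each pair give $b_{2j-1}=b_{2j}$. The sets $\{1,3,\dots,2j-1,2j\}$ then give $b_{2j}=2^{-j}c$ by induction, and $b_n=2^{-k}c$ follows.

Partition $\Omega$ into events indexed by $\mathcal E$, with positive probabilities $p_e$ that are linearly independent over $\mathbb Q$. Let $A_i$ be the union of the events with $i\in e$, and let $m_i=\mathbb P(A_i)\in(0,1)$. Then $\sum_ia_i\mathbb 1_{A_i}=1$.

Put $\phi_i(t)=\frac12\operatorname{dist}(t,\{0,m_i,1\})$ and $\psi(t)=\min\{t,1-t\}$. For $0<\tau\leqslant1/2$, define

$$h_1(t)=t+\phi_1(t)-\tau\psi(t),\qquad h_i(t)=t+\phi_i(t)\quad(i\geqslant2).$$

These functions belong to $\mathcal H_5$. An allocation of $0$ has cost $\Phi-\tau\Psi$, where

$$\Phi=\sum_i\int\phi_i(\mathbb P(X_i>x))\,\mathrm dx,\qquad\Psi=\int\psi(\mathbb P(X_1>x))\,\mathrm dx.$$

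The shares $a_i\mathbb 1_{A_i}-1/n$ have $\Phi=0<\Psi$, so the inf-convolution is $-\infty$.

Now consider integer-valued allocations of $0$ bounded by $2^{k-3}$. If $\Phi=0$, each $X_i$ is an integer constant plus $b_i$ times the indicator of an event of probability $m_i$, where $b_i$ is an integer in $[0,2^{k-2}]$. Taking expectations shows that $c=\sum_ib_im_i$ is an integer. Since $\sum_ep_e(\sum_{i\in e}b_i-c)=0$, linear independence gives $b=ca$. Thus $b_1=2^{k-1}b_n$, which forces $b=0$ and $\Psi=0$.

On the simplex of laws of these allocations, $\Phi$ and $\Psi$ are nonnegative, continuous and piecewise affine. For small $\tau$, we have $\Phi\geqslant\tau\Psi$ at the finitely many vertices of a common subdivision, and hence everywhere. $\square$

*Proof of Corollary 1.* Finiteness is decided as in Theorem 2 (ii), using Theorem 1 (i).

A comonotonic allocation has shares $f_i(X)$, where the $f_i$ can be taken increasing on $\mathbb R$ with sum equal to the identity. They are then 1-Lipschitz. If $X\geqslant x_0$, then

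$$\rho_{h_i}(f_i(X))=f_i(x_0)+\int_{x_0}^\infty h_i(\mathbb P(X>x))f_i'(x)\,\mathrm dx.$$

Pointwise minimization gives the known formula $\boxplus_i\rho_{h_i}=\rho_{\min_ih_i}$ (Embrechts et al. (2018), Proposition 5). Since $\square_i\rho_{h_i}\leqslant\boxplus_i\rho_{h_i}$, it remains to apply Theorem 2 (ii) with $h_0=\min_ih_i$. $\square$

*Proof of Lemma 1.* We store the counters as exponents of primes, as in Minsky (1967) and Conway (1972).

*Rules.* The *state symbols* are the pairs $(q,\pi)$, and the *sign symbols* are the pairs $(\sigma,\pi)$, where $q$ is a state, $\sigma\in\{0,1\}^2$ and $\pi\in\{0,1\}$. Number all symbols $1,\dots,L-1$. The *initial* symbols are $(q_0,0)$ and $((0,0),0)$.

A *rule* $(k,l,\lambda,k^*)$ consists of three symbols and a multiplier $\lambda$. For each $\pi$ we use the following rules.

- For each $\sigma$, take $k=l=(\sigma,\pi)$ and $k^*=(\sigma^*,1-\pi)$, where $(\lambda,\sigma^*)$ is one of $(5,\sigma)$, $(10,(1,\sigma_2))$ and $(15,(\sigma_1,1))$.
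- For each transition $(q,\sigma)\mapsto(q',e_1,e_2)$, take $k=(q,\pi)$, $l=(\sigma,\pi)$, $\lambda=5\cdot2^{e_1}3^{e_2}$ and $k^*=(q',1-\pi)$.

In every rule, $5/3\leqslant\lambda\leqslant15$ and $k^*\notin\{k,l\}$.

Let $(D_k)$ be the smallest family of sets such that $1\in D_k$ for initial $k$, and such that $z\in D_k\cap D_l$ implies $\lambda z\in D_{k^*}$ for each rule. By induction, $D_{(\sigma,\pi)}$ consists of the numbers $2^i3^j5^t$ with $i,j\geqslant0$, $i+j\leqslant t$, $t\equiv\pi\pmod 2$ and $(\mathbb 1_{\{i>0\}},\mathbb 1_{\{j>0\}})=\sigma$.

Let $(q_t,i_t,j_t)$ be the run of the machine, and put $z_t=2^{i_t}3^{j_t}5^t$. Since $i_t+j_t\leqslant t$, unique factorization and induction give

$$D_{(q,\pi)}=\{z_t:\ q_t=q,\ t\equiv\pi\pmod2\}.$$

*Alarms.* Put $b=w_L$ and $u=w_L'$. Say that $k$ is *high* if $\xi_k+\eta_k\geqslant w_k$, and *low* if $\xi_k+\eta_k\leqslant w_k$. Each of the following finitely many systems of linear conditions is an *alarm*.

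1. Any one of the inequalities $b\leqslant0$, $u\leqslant b$, or $w_k\leqslant15u$ for a symbol $k$.
2. For an initial symbol $k$: $\xi_k=b$ and $k$ is low.
3. For a rule $(k,l,\lambda,k^*)$: $b\leqslant\xi_k=\xi_l\leqslant u$ and $\xi_{k^*}=\lambda\xi_k$, both $k$ and $l$ are high, and $k^*$ is low.
4. For a state symbol $k$: $u\leqslant\xi_k\leqslant15u$ and $k$ is high.

Write the $r$th alarm as a list of inequalities $\ell\leqslant0$, and let $v_r$ be the maximum of $0$ and these linear forms. Then $v_r=0$ exactly when that alarm holds. At proper cuts, all variables lie between $0$ and the total width. Multiplying the forms by a small positive rational therefore gives (a).

*Proof of (b).* Every $\xi\in[0,w]$ is the first coordinate of a proper cut of $(f,g)$. To see this, let $t$ be the length of $\{f<\xi\}$ and take $\eta=g(1-t)$, with $g(0)=0$ and $g(1)=w'$.

Suppose that no choice of proper cuts satisfies any alarm. Then $0<b<u$, and $15u<w_k$ for all symbols $k$. Let $A_k$ be the set of first coordinates of the proper cuts of pair $k$ at which $k$ is high. The alarms of type 2 give $b\in A_k$ for initial $k$. Cuts of different pairs can be chosen independently, so the alarms of type 3 give, for every rule,

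$$x\in A_k\cap A_l\cap[b,u]\quad\Longrightarrow\quad\lambda x\in A_{k^*}.$$

All multipliers exceed $1$. Induction therefore shows that $bz\in A_k$ whenever $z\in D_k$ and $bz\leqslant u$.

The run is infinite, so $z_t$ increases to infinity. Take the last $t$ with $bz_t\leqslant u$. One more rule puts $bz_{t+1}$ in $A_k\cap(u,15u]$ for a state symbol $k$. This satisfies an alarm of type 4, a contradiction.

*Proof of (c).* Take $u=1$, and choose $b>0$ with $bz_t<1$ throughout the finite run. Use linear profiles for pair $L$, and put $w_k=w_k'=16$ for all symbols.

The set $Z=\{z\in\bigcup_kD_k:bz\leqslant16\}$ is finite. For $z\in Z$, put

$$E_z=[bz(1-\tau z),\,bz(1+\tau z)].$$

Choose $\tau>0$ so small that these intervals are disjoint, $\tau z\leqslant1/16$ on $Z$, and $E_{z_t}\subset(0,1)$ for every $t$. Let $B_k$ be the union of the $E_z$ with $z\in Z\cap D_k$.

For each rule, we claim that

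$$x\in B_k\cap B_l,\ x\leqslant1\quad\Longrightarrow\quad\lambda x\in\operatorname{int}B_{k^*}.\tag{15}$$

By disjointness, $x\in E_z$ for some $z\in Z\cap D_k\cap D_l$. Then $bz\leqslant16/15$, so $\lambda z\in Z\cap D_{k^*}$. Since $\lambda>1$, we have $\lambda E_z\subset\operatorname{int}E_{\lambda z}$, which proves (15).

Choose a Lipschitz function $\psi_k$ that is positive on $\operatorname{int}B_k$ and negative outside $B_k$. For small $\zeta>0$, the function

$$G_k(x)=16-x+\zeta x(16-x)\psi_k(x)$$

is a decreasing homeomorphism of $[0,16]$. Give pair $k$ the regular profiles $f(t)=16t$ and $g(t)=G_k(16(1-t))$. Its proper cuts are the points $(x,G_k(x))$ with $x\in[0,16]$. For $0<x<16$, the symbol $k$ is high only if $x\in B_k$, and it is not low if $x\in\operatorname{int}B_k$.

No alarm can hold. Type 1 is excluded by the widths. Type 2 is excluded because $b\in\operatorname{int}E_1$, and type 3 by (15). Type 4 is excluded because $B_k\subset(0,1)$ for state symbols.

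The proper cuts form a compact set, so the continuous function $\min_rv_r$ has a positive minimum on it. All $v_r$ are positively homogeneous, so the profiles can be scaled to any positive total width. $\square$

*Proof of Corollary 2.* The inf-convolution is finite because it dominates $\mathrm{ES}_\varepsilon$. Fix $N$. By Theorem 1 (ii) and (3), the assertion that the inequality holds for all $X$ with at most $N$ values is a first-order sentence about finitely many values and probabilities. It is decidable by Fact 3. A computable bound $N(T_0,\dots,T_n)$ would therefore decide statement (ii) of Theorem 3. $\square$

## References

Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2025). Convolution bounds on quantile aggregation. *Operations Research*; arXiv:2007.09320.

Conway, J. H. (1972). Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*, pp. 49–52. University of Colorado, Boulder.

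Embrechts, P., Liu, H. and Wang, R. (2018). Quantile-based risk sharing. *Operations Research*, **66**(4), 936–949.

Ghossoub, M., Ren, Q. and Wang, R. (2025). Optimal allocations with distortion risk measures and mixed risk attitudes. arXiv:2510.18236.

Ghossoub, M., Ren, Q. and Wang, R. (2026). Pareto optimality for distortion risk measures beyond risk aversion. arXiv:2612.25119.

Hatami, H. and Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, **24**(2), 547–565.

Haus, U.-U. (2015). Bounding stochastic dependence, joint mixability of matrices, and multidimensional bottleneck assignment problems. *Operations Research Letters*, **43**(1), 74–79.

Lauzier, J.-G., Lin, L. and Wang, R. (2024). Optimal risk sharing, equilibria, and welfare with empirically realistic risk attitudes. arXiv:2401.03328.

Liu, F., Mao, T., Wang, R. and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research*, **47**(3), 2494–2519.

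Liu, F. and Wang, R. (2021). A theory for measures of tail risk. *Mathematics of Operations Research*, **46**(3), 1109–1128.

Liu, P., Liu, Y. and Teng, H. (2025). Extended convolution bounds on the Fréchet problem: Robust risk aggregation and risk sharing. arXiv:2511.21929.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry.* University of California Press.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Wang, R. and Wei, Y. (2020). Characterizing optimal allocations in quantile-based risk sharing. *Insurance: Mathematics and Economics*, **93**, 288–300.

Wang, R., Wei, Y. and Willmot, G. E. (2020). Characterization, robustness and aggregation of signed Choquet integrals. *Mathematics of Operations Research*, **45**(3), 993–1015.

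Weber, S. (2018). Solvency II, or how to sweep the downside risk under the carpet. *Insurance: Mathematics and Economics*, **82**, 191–200.

Winkler, G. (1988). Extreme points of moment sets. *Mathematics of Operations Research*, **13**(4), 581–587.

Xia, Z., Zou, Z. and Hu, T. (2023). Inf-convolution and optimal allocations for mixed-VaRs. *Insurance: Mathematics and Economics*, **108**, 156–164.
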